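# Optimal bandwidth selection in nonlinear cointegrating regression without strict exogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Phillips (2023) found the bandwidth that minimizes the conditional mean squared error of a local linear estimator when the regressor is a strictly exogenous stochastic trend with short or long memory increments. We solve this problem for predetermined and endogenous regressors, assuming stationary near epoch dependent errors with more than two moments. The answer depends on the share $\rho^2$ of error variance explained by the whole regressor path. For every $\rho$, the known weighted expansion remains valid and plug-in bandwidths give normal limits. The pointwise criterion behaves differently. Under a mild condition on the increments, at a point with nonzero curvature and positive error variance, its known expansion holds if and only if $\rho=0$. When $0<\rho<1$ we find the optimal bandwidth at such a point and construct a feasible rule that attains it. The limiting mean squared error of this rule is strictly below that of the known formula, by a factor that tends to zero as $\rho\to1$.

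*JEL Classification:* C14, C22.

*Key words and phrases:* Cointegration, conditional risk, endogeneity, local time, predetermined regressor, random bandwidth.

## 1 Introduction

Kernel estimates of a cointegrating function are asymptotically normal without instruments, even when the regressor is endogenous. Wang and Phillips (2009, 2016) proved this for nonrandom bandwidths, and Wang and Phillips (2024) give a general theory for the underlying sample covariances. Duffy (2017) allows both endogeneity and data-dependent bandwidths, and obtains uniform rates of convergence. For recurrent Markov chains, Bandi, Corradi and Wilhelm (2012, 2016) study a selector that is rate optimal up to a logarithm, and cross-validation under average squared error. These results do not identify the best bandwidth for estimation at a point.

The closest work is Wang and Phillips (2023; hereafter WP). Their Theorem 2.1 expands the mean squared error conditional on the regressor, and their Theorem 2.2 proves asymptotic normality for every regressor-dependent bandwidth in a wide band. Both theorems need strict exogeneity. WP leave three questions open: which criterion is meaningful for a predetermined regressor, what replaces their theorems under endogeneity, and whether normality survives plug-in estimation of the bandwidth.

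We answer these questions for near epoch dependent errors. Once exogeneity fails, the regressor path reveals part of the noise in the estimator. That part enters the conditional bias, and at the optimal rate it is as large as the smoothing bias. It averages out over an interval, so the weighted formula of WP survives. It does not average out at a point, where a well chosen bandwidth can set one bias against the other. Our feasible rule does this without knowing the memory parameter or the form of the endogeneity.

Several tools come from earlier work. Treating the estimator as a process in the bandwidth goes back to Krieger and Pickands (1981) and Abramson (1982). Our Fourier and martingale bounds adapt the method of Duffy (2016, 2017). The mixed normal limit uses the product argument of McLeish (1974), in a situation like that of Wang (2014). Regression on leads and lags of the increments is familiar from Saikkonen (1991).

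The model is
$$y_t=m(x_t)+\sigma(x_t)u_t,\qquad t=1,\dots,n, \tag{1.1}$$
where $m$ is a structural function and need not be a conditional mean. For a kernel $K$, put $z_t=(x_t-x)/h$, $K_j(z)=z^jK(z)$ and $V_j=\sum_{t=1}^nK_j(z_t)$. The local linear estimator is
$$\widehat m(x,h)=\sum_{t=1}^n\alpha_ty_t,\qquad \alpha_t=\frac{K(z_t)V_2-K_1(z_t)V_1}{V_0V_2-V_1^2}, \tag{1.2}$$
with $\alpha_t=0$ if the denominator vanishes.

Section 2 states and discusses the results, Section 3 concludes, and Section 4 contains the proofs.

## 2 Main results

Let $\mathcal X_n=\sigma(x_1,\dots,x_n)$. We keep the criterion of WP,
$$R_n(x,h)=\mathbb E\big[\{\widehat m(x,h)-m(x)\}^2\mid\mathcal X_n\big], \tag{2.1}$$
and regard it as a random function of $h$.

Let $(\eta_t,\nu_t)$, $t\in\mathbb Z$, be iid random vectors with $\eta_t$ scalar. The two components may be dependent. Let $\xi_t=\sum_{k\ge0}\phi_k\eta_{t-k}$, with one of the following.

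**LM.** $\phi_k\sim k^{-\mu}$ with $1/2<\mu<1$. Put $d=3/2-\mu$.

**SM.** $\sum|\phi_k|<\infty$ and $\sum\phi_k\ne0$. Put $d=1/2$.

Set $N=n^{1-d}$. For a process $w$, write $w_t^{(\ell)}=\mathbb E[w_t\mid(\eta_s,\nu_s),|s-t|\le\ell]$.

**A1.** $x_t=\sum_{j=1}^t\xi_j$, $\mathbb E\eta_0=0$, $\mathbb E\eta_0^2=1$, and $|\mathbb Ee^{\mathrm i\lambda\eta_0}|\le|\lambda|^{-\delta}$ for some $\delta>0$.

**A2.** $u_t$ is a fixed measurable function of $(\eta_{t+j},\nu_{t+j})_{j\in\mathbb Z}$, with mean zero and variance one. For some $p>2$ and $\beta>1/2$, $\mathbb E|u_0|^p<\infty$ and $\|u_0-u_0^{(\ell)}\|_2=O(\ell^{-\beta})$.

**A3.** $m$ is twice continuously differentiable and $\sigma$ is continuous.

**A4.** $K\ge0$ is Lipschitz with compact support, $\int K=1$ and $\int K_1=0$.

**A5.** $\sum_{k>\ell}(\phi_k-\phi_{k-1})^2=O(\ell^{-2\beta})$ for some $\beta>1/2$.

Condition A2 allows serial correlation, conditional heteroskedasticity, and nonlinear dependence on past, present and future regressor shocks. Condition A5 holds for ARMA and ARFIMA increments and is used only where stated. We take the same $\beta$ in both.

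Put $\tau=\int K_2$, $\kappa=\int K^2$, $b(x)=\tau m''(x)/2$ and $A_n=\sum_{t=1}^nK(x_t)$. Under strict exogeneity, WP show that
$$R_n(x,h)=b^2(x)h^4+\frac{\kappa\sigma^2(x)}{hA_n}+o_P\{h^4+(Nh)^{-1}\}. \tag{2.2}$$
The leading terms are minimized at $h_0$, where they equal $5r_n/4$, with
$$h_0=\Big\{\frac{\kappa\sigma^2(x)}{4b^2(x)A_n}\Big\}^{1/5},\qquad r_n=\frac{\kappa\sigma^2(x)}{h_0A_n}=4b^2(x)h_0^4. \tag{2.3}$$

To measure endogeneity, let $\mathcal G=\sigma(\eta_t,t\in\mathbb Z)$ and define
$$v_t=\mathbb E(u_t\mid\mathcal G),\quad e_t=u_t-v_t,\quad\rho=\|v_0\|_2,\quad B_n(x,h)=\sum_{t=1}^n\alpha_t\sigma(x_t)v_t. \tag{2.4}$$
A predetermined regressor can have any value of $\rho$. An example is a Gaussian random walk with $u_t=\rho\eta_{t+1}+(1-\rho^2)^{1/2}\nu_{t+1}$, where $\nu$ is independent standard normal noise.

Take any constants $1/\log n\le\epsilon_n\to0$ and any $0<\delta_0<1-d$. Define
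$$\mathcal H_n=[(\epsilon_nN)^{-1},\epsilon_n],\qquad\mathcal H_n^0=\{h\in\mathcal H_n:Nh\ge n^{\delta_0}\},\qquad\Omega_n=[-n^{d-\delta_0},n^{d-\delta_0}].$$
The band of WP lies in $\mathcal H_n^0$. The larger band $\mathcal H_n$ asks only that $h\to0$ and $Nh\to\infty$.

**THEOREM 2.1.** *Suppose A1–A4 hold.*

*(i) For each fixed $x$, uniformly in $h\in\mathcal H_n$,*
$$R_n(x,h)=\mathbb E\Big[\big\{[b(x)+o_P(1)]h^2+B_n(x,h)\big\}^2\,\Big|\,\mathcal X_n\Big]+(1-\rho^2)\frac{\kappa\sigma^2(x)}{hA_n}+o_P\{h^4+(Nh)^{-1}\}, \tag{2.5}$$
*where both remainders are $\mathcal X_n$-measurable.*

*(ii) Suppose also that $m''$ and $\sigma$ are bounded and uniformly continuous, that $\mathbb E(e_0^2\mid\mathcal G)$ is constant, and that $|\mathbb E(e_0e_k\mid\mathcal G)|\le\varrho_k$ for summable constants $\varrho_k$. Then (2.5) is uniform in $(x,h)\in\Omega_n\times\mathcal H_n^0$.*

*(iii) Let $W\ge0$ be bounded with compact support. Under A1–A4 alone, uniformly in $h\in\mathcal H_n^0$, both $\int R_n(x,h)W(x)dx$ and the realized loss $\int\{\widehat m(x,h)-m(x)\}^2W(x)dx$ equal*
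$$h^4\int b^2W+\frac{\kappa}{hA_n}\int\sigma^2W+o_P\{h^4+(Nh)^{-1}\}. \tag{2.6}$$

**Remark 1.** When $\rho=0$, (2.5) reduces to (2.2). The risk $R_n$ depends on the errors only through their first two moments given $\mathcal X_n$. For the martingale errors of WP, these are the moments of iid errors independent of the regressor. Parts (ii) and (iii) therefore contain both expansions in their Theorem 2.1, under the stated conditions on $m$, $\sigma$ and $W$.

**Remark 2.** The realized loss involves no conditioning, so it is a criterion of the kind requested in Remark 3 of WP. If both integrals in (2.6) are positive, the weighted bandwidth of WP asymptotically minimizes this loss over $\mathcal H_n^0$, whatever the value of $\rho$.

Now fix $x$ with $\sigma(x)>0$ and put
$$U_n(h)=\Big\{\frac{V_0}{\kappa\sigma^2(x)}\Big\}^{1/2}\{\widehat m(x,h)-m(x)-b(x)h^2\}.$$
Call a random bandwidth $h$ *admissible* if $h\to_P0$, $Nh\to_P\infty$, and one of the following holds: $Nh^5=O_P(1)$; or $m''$ is Lipschitz near $x$ and $Nh^7\to_P0$.

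**THEOREM 2.2.** *Suppose A1–A4 hold and $\sigma(x)>0$.*

*(i) Let $h$ be admissible, possibly depending on all the data. Suppose $h/h_n-\Psi(A_n/N)\to_P0$ for constants $h_n>0$ and a continuous $\Psi:(0,\infty)\to(0,\infty)$. Then $U_n(h)\to_D\mathcal N(0,1)$.*

*(ii) If $\rho=0$, then $U_n(h)\to_D\mathcal N(0,1)$ for every admissible $\mathcal X_n$-measurable $h$.*

*(iii) If $\rho>0$ and A5 holds, there is an $\mathcal X_n$-measurable $h\in[N^{-1/4},N^{-1/5}]$ for which $U_n(h)\to_P\infty$.*

**Remark 3.** When $m''(x)\ne0$, part (i) covers $h_0$ with any consistent estimates substituted for $b(x)$ and $\sigma^2(x)$. This settles, under A2, the plug-in problem in Remark 4 of WP. Parts (ii) and (iii) show that, under A1–A5, normality for all admissible regressor-dependent bandwidths is equivalent to $\rho=0$. The failure in (iii) is a form of bandwidth snooping (Armstrong and Kolesár, 2018) that requires no look at $y$. The normality theorem of WP allows nonstationary martingale errors, which A2 does not cover.

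To describe the optimal pointwise bandwidth, let $\mathbb B$ be a two-sided standard Brownian motion. For $c>0$ define the continuous processes
$$G(c)=\frac1{c\sqrt\kappa}\int K(z/c)\,d\mathbb B(z),\qquad Q(c)=\Big\{\frac{c^2}2+\rho G(c)\Big\}^2+\frac{1-\rho^2}c. \tag{2.7}$$
The space $C(0,\infty)$ carries the topology of locally uniform convergence.

**THEOREM 2.3.** *Suppose A1–A5 hold, $\sigma(x)>0$ and $m''(x)\ne0$.*

*(i) The process $c\mapsto R_n(x,ch_0)/r_n$ converges in distribution to $Q$ in $C(0,\infty)$. In particular, (2.2) holds at $h=h_0$ if and only if $\rho=0$.*

*(ii) Let $\rho<1$, and let $h_*$ minimize $R_n(x,\cdot)$ over $\mathcal H_n$. Then $Q$ has an a.s. unique minimizer $c_*$, and*
$$\big(h_*/h_0,\ R_n(x,h_*)/r_n,\ R_n(x,h_0)/r_n\big)\to_D\big(c_*,Q(c_*),Q(1)\big).$$

*(iii) If $\rho=0$, then $c_*=1$. If $0<\rho<1$, then $Q(c_*)<Q(1)$ a.s., so $\mathbb EQ(c_*)<\mathbb EQ(1)=5/4$. Moreover, $\mathbb EQ(c_*)\to0$ as $\rho\uparrow1$.*

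Although $h_*$ depends on the unknown $v_t$, it can be estimated in three steps.

*Step 1.* Take the pilot bandwidth $h_p=2^{-\lfloor(\log_2A_n)/7\rfloor}$ and put
$$\widehat b=\{\widehat m(x,2h_p)-\widehat m(x,h_p)\}/(3h_p^2).$$
Let $\pi_t$ be proportional to $K\{(x_t-x)/h_p\}$ with $\sum\pi_t=1$, and let $\bar y=\sum\pi_ty_t$.

*Step 2.* Let $\zeta_t=\xi_t-\xi_{t-1}$, the second difference of the regressor. List all functions $\cos(\sum_i\lambda_i\zeta_{t+i})$ and $\sin(\sum_i\lambda_i\zeta_{t+i})$ with finitely many nonzero rational $\lambda_i$. Allowing repetitions, arrange that the $j$th entry uses only $|i|\le j$ and has $\sum|\lambda_i|\le j$. Let $\psi_t$ be the vector of the first $q=\lfloor\log n\rfloor$ entries, with unobserved $\zeta_s$ set to zero, and let $\bar\psi=\sum\pi_t\psi_t$. Define
$$\widehat\vartheta=\arg\min_\vartheta\Big[\sum_t\pi_t\{y_t-\bar y-\vartheta'(\psi_t-\bar\psi)\}^2+|\vartheta|^2/q\Big],$$
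$$\widehat v_t=\widehat\vartheta'(\psi_t-\bar\psi),\qquad\widehat s^2=\sum_t\pi_t(y_t-\bar y-\widehat v_t)^2,\qquad\widehat B_n(h)=\sum_t\alpha_t\widehat v_t.$$

*Step 3.* Let $\widehat h$ minimize, over $A_n^{-1/4}\le h\le A_n^{-1/6}$,
$$\widehat R_n(h)=\{\widehat bh^2+\widehat B_n(h)\}^2+\frac{\kappa\widehat s^2}{hA_n}. \tag{2.8}$$

These quantities and $h_*$ are well defined with probability tending to one. They may be set arbitrarily otherwise.

**THEOREM 2.4.** *Suppose A1–A5 hold, $\sigma(x)>0$, $m''(x)\ne0$ and $\rho<1$. Then $\widehat h/h_*\to_P1$ and $R_n(x,\widehat h)/R_n(x,h_*)\to_P1$. With $Z$ standard normal and independent of $G$,*
$$\operatorname{sgn}\{b(x)\}\,\frac{\widehat m(x,\widehat h)-m(x)}{\sqrt{r_n}}\to_D\frac{c_*^2}2+\rho G(c_*)+\Big(\frac{1-\rho^2}{c_*}\Big)^{1/2}Z. \tag{2.9}$$
*This limit has second moment $\mathbb EQ(c_*)$, while the corresponding limit at $h_0$ has second moment $5/4$. Furthermore,*
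$$\Big(\frac{\widehat hA_n}{\kappa\widehat s^2}\Big)^{1/2}\big\{\widehat m(x,\widehat h)-\widehat b\widehat h^2-\widehat B_n(\widehat h)-m(x)\big\}\to_D\mathcal N(0,1). \tag{2.10}$$

**Remark 4.** The rule $\widehat h$ matches the infeasible $h_0$ when $\rho=0$ and strictly improves on it when $0<\rho<1$. Result (2.10) gives a feasible confidence interval. As in WP, the comparison is among bandwidths for the estimator (1.2), with $m$ fixed. We do not claim efficiency among all estimators or uniformity in $m$.

## 3 Conclusion

With near epoch dependent errors, strict exogeneity is not needed for the weighted bandwidth formula or for normality at plug-in bandwidths. Under the conditions of Theorem 2.3, the pointwise formula requires exactly that the errors have mean zero given the regressor path. When the path explains part of the error, a feasible bandwidth does strictly better than that formula. The optimal bandwidth at $\rho=1$, and at points where $m''$ vanishes, remains open.

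## 4 Proofs

Let $\mathbb E_t$ denote expectation given $\mathcal F_t=\sigma\{(\eta_s,\nu_s),s\le t\}$, and let $\varphi$ be the characteristic function of $\eta_0$. Shifting the time index of the shocks if necessary, we assume $\phi_0\ne0$. With $a_k=\sum_{i\le k}\phi_i$, we have $|a_k|\asymp k^{d-1/2}$ for large $k$. For $0\le s<t$,
$$x_t-\mathbb E_sx_t=\sum_{i=0}^{t-s-1}a_i\eta_{t-i},\qquad\|x_t-x_s\|_2\le C(t-s)^d.$$

Throughout, $1/N\le h\le1$, $C_0$ is a sufficiently large fixed constant, and
$$\omega=\max\{h,(Nh)^{-1}\},\qquad1_t=1\{|x_t-x|\le C_0h\},\qquad\bar V=\sum_{t=1}^n1_t.$$
The constants $C$ and $\gamma>0$ may change from line to line. They do not depend on $n$, $h$, or the generic $f$, $w$ and $\ell$ below.

We use two known facts about the regressor (WP, Lemmas 4.1 and 4.2; Wang, 2015, Chapter 2; see also Duffy, 2016, Theorem 3.1). First,
$$A_n/N\to_D\Lambda,\qquad0<\Lambda<\infty\ \text{a.s.} \tag{4.1}$$
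Second, for Lipschitz $g$ with compact support,
$$\sup_{x\in\Omega_n,\,h\in\mathcal H_n^0}\Big|h^{-1}\sum_tg(z_t)-A_n\int g\Big|=o_P(N). \tag{4.2}$$

**LEMMA 4.1.** *There is an integer $k_0\ge8$ with the following property. If $k\ge k_0$, $0\le r\le4$, and $I$ is a finite set of at least $k/4$ integers, all at least $k/2$, then*
$$\int|\lambda|^r\prod_{i\in I}|\varphi(a_i\lambda)|\,d\lambda\le Ck^{-(1+r)d}. \tag{4.3}$$
*In particular, $\sum_{i\in I}a_i\eta_{-i}$ has a density bounded by $Ck^{-d}$. With $\delta_1=\min(\delta,1/2)$, for all $x$ and every integer $r\ge1$,*
$$\mathbb E_{t-1}1_t\le Ch^{\delta_1},\qquad\mathbb E_s1_t\le Ch(t-s)^{-d}\ \ (0\le s\le t-k_0),\qquad\|\bar V\|_r\le C_rNh. \tag{4.4}$$

*Proof.* By A1, $|\varphi(\lambda)|<1$ for $\lambda\ne0$. Its behavior at zero and infinity then gives $|\varphi(\lambda)|\le(1+\lambda^2)^{-c}$ for some $c>0$. After the substitution $\lambda=yk^{-d}$, the product in (4.3) is at most $(1+c'y^2/k)^{-ck/4}$. This decreases in $k$, and is integrable against $1+y^4$ once $k$ is large. That proves (4.3) and the second bound in (4.4). The first bound is Esseen's concentration inequality applied to $\phi_0\eta_t$.

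The last bound uses Kac's moment inequality. If $X_t\in[0,1]$ is adapted and $\sum_{t=s}^n\mathbb E_sX_t\le a$ for all $s$, then ordering the indices and conditioning successively gives $\mathbb E(\sum X_t)^r\le r!a^r$. Here $a=C(1+Nh)$. $\square$

Call $w$ *$\ell$-local* if $w_t$ is a fixed function of $(\eta_{t+j},\nu_{t+j})_{|j|\le\ell}$. Write $L=k_0\ell$.

**LEMMA 4.2.** *Let $f$ be bounded with compact support, and let $w$ be $\ell$-local with mean zero. For nonrandom $\mathcal T\subset[1,n]$ and times $k_0\le s_t\le t-L$,*
$$\Big\|\sum_{t\in\mathcal T}\mathbb E_{s_t}f(x_t)w_t\Big\|_2^2\le CN\ell\|f\|_1^2\|w_0\|_2^2. \tag{4.5}$$
*For nonrandom $\mathcal T\subset[2L,n]$,*
$$\Big\|\sum_{t\in\mathcal T}f(x_t)w_t\Big\|_2^2\le C\ell\|w_0\|_2^2\Big(\|f\|_2^2\sum_{t\in\mathcal T}t^{-d}+N\|f\|_1^2\Big). \tag{4.6}$$
*If $\int f=0$ and $0<\theta\le1$, then*
$$\Big\|\sum_{t=1}^nf(x_t)\Big\|_2\le C\|f\|_\infty+C\sqrt N\Big(\|f\|_2+\int|y|^\theta|f(y)|dy\sum_{k=1}^nk^{-(1+d)/2-\theta d}\Big). \tag{4.7}$$

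*Proof.* At first let $w$ have any mean. Put $Z_t=f(x_t)w_t$ and $\chi(\lambda)=\mathbb E[w_0\exp(\mathrm i\lambda\sum_{i=0}^\ell a_i\eta_{-i})]$. Suppose that $|\widehat f(\lambda)\chi(\lambda)|\le\Theta|\lambda|^\theta$, where $\widehat f$ is the Fourier transform.

For $j\ge0$ and $k=t-j\ge L$, we have $\mathbb E_jZ_t=H_k(\mathbb E_jx_t)$, where $H_k$ has Fourier transform $\widehat f(\lambda)\chi(\lambda)\prod_{\ell<i<k}\varphi(a_i\lambda)$. Inversion, Plancherel's identity and (4.3) give
$$\|H_k\|_\infty\le C\Theta k^{-(1+\theta)d},\qquad\|H_k'\|_2^2\le C\Theta^2k^{-(3+2\theta)d}.$$
For $j>k_0$, the variable $X=\mathbb E_{j-1}x_t$ has the independent summand $\sum_{i=k+1}^{t-1}a_i\eta_{t-i}$, so its density is at most $Cj^{-d}$. Hence
$$\|\mathbb E_jZ_t-\mathbb E_{j-1}Z_t\|_2^2\le\|H_k(X+a_k\eta_j)-H_k(X)\|_2^2\le Cj^{-d}a_k^2\|H_k'\|_2^2\le C\Theta^2j^{-d}k^{-1-d-2\theta d}.$$

Telescope $\mathbb E_{s_t}Z_t$ down to $\mathbb E_{k_0}Z_t$. For fixed $k$ the differences are orthogonal in $j$, and $\sum_{j\le n}j^{-d}\le CN$. The terms $\mathbb E_{k_0}Z_t$ are handled by the bound on $\|H_k\|_\infty$ and the inequality $k^{-d}\le\sqrt Nk^{-(1+d)/2}$. Summing over $k$ gives
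$$\Big\|\sum_{t\in\mathcal T}\mathbb E_{s_t}Z_t\Big\|_2\le C\Theta\sqrt N\sum_{k=L}^nk^{-(1+d)/2-\theta d}. \tag{4.8}$$
If $\mathbb Ew_0=0$, then $|\chi(\lambda)|\le C|\lambda|\ell^d\|w_0\|_2$, so we may take $\theta=1$. The sum in (4.8) is then at most $C\ell^{(1-3d)/2}$, which proves (4.5).

For $t\ge2L$, integrating out $\sum_{t/2\le i<t}a_i\eta_{t-i}$ gives, for any $\ell$-local $w$,
$$\mathbb E|f(x_t)w_t|\le Ct^{-d}\|f\|_1\mathbb E|w_0|. \tag{4.9}$$
Applied to $f^2$ and $w^2$, this bounds the second moment of $Z_t-\mathbb E_{t-L}Z_t$ by $Ct^{-d}\|f\|_2^2\|w_0\|_2^2$. These variables are orthogonal at lags of $L+\ell$ or more. Together with (4.5), this proves (4.6).

For (4.7), repeat the argument with $w\equiv1$, $\ell=1$ and $\Theta=2\int|y|^\theta|f|$, and bound each of the first $2k_0$ terms by $\|f\|_\infty$. $\square$

For $|x|\le C_0$, let $\mathcal B(x,h)$ be the set of Borel $f$ with $|f(y)|\le1\{|y-x|\le C_0h\}$. Applying (4.7) to $f-K\int f$ with $\theta=1$ gives
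$$\Big\|\sum_tf(x_t)-A_n\int f\Big\|_2\le C\sqrt{Nh},\qquad f\in\mathcal B(x,h). \tag{4.10}$$

Let $\mathcal D$ be the set of mean zero processes of the form in A2 with
$$|w|_*=\|w_0\|_p+\sup_{\ell\ge1}\ell^\beta\|w_0-w_0^{(\ell)}\|_2<\infty.$$
Given $\mathcal G$, the $\nu_t$ are independent, and the law of $\nu_t$ depends only on $\eta_t$. Conditioning on $\mathcal G$ therefore preserves $\ell$-locality, and $u,v,e\in\mathcal D$.

We approximate $S(f,w)=\sum_{t=1}^nf(x_t)w_t$ by a sum over separated blocks. Put
$$\ell=\lceil\omega^{-\gamma_0}\rceil,\qquad L=k_0\ell,\qquad J=4L\ell^2,\qquad T=\ell^{2/(p-2)},$$
with $\gamma_0>0$ so small that $T^2J\le C\omega^{-\delta_1/2}\le C\omega^{-1/4}$.

For $|w|_*\le1$, let $\widetilde w_t$ be $w_t^{(\ell)}1\{|w_t^{(\ell)}|\le T\}$ minus its mean. If $\mathbb E(w_0\mid\mathcal G)=0$, subtract the conditional mean given $\mathcal G$ instead. In either case $\widetilde w$ is $\ell$-local, $|\widetilde w_t|\le2T$, $\|\widetilde w_0\|_2\le1$ and $\|\widetilde w_0-w_0^{(\ell)}\|_2\le1/\ell$. Other members of $\mathcal D$ are treated by rescaling. With $t_j=k_0+jJ$, define for $j\ge1$
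$$I_j=\{t\le n:t_{j-1}+L\le t\le t_j-\ell\},\qquad Y_j=\sum_{t\in I_j}f(x_t)\widetilde w_t,\qquad\bar Y_j=\mathbb E_{t_{j-1}}Y_j.$$
Then $Y_j-\bar Y_j$ are martingale differences for $(\mathcal F_{t_j})$. If $\mathbb E(w_0\mid\mathcal G)=0$, the $Y_j$ are also independent and centered given $\mathcal G$.

**LEMMA 4.3.** *Let $f,f^\circ\in\mathcal B(x,h)$, and let $w,w^\circ\in\mathcal D$ have norm at most one. Let $Y_j^\circ$ be built from $(f^\circ,w^\circ)$. Each of the following is at most $CNh\,\omega^\gamma$:*

*(a) $\|S(f,w)-\sum_jY_j\|_2^2$, $\ \|\sum_j\bar Y_j\|_2^2\ $ and $\ \sum_j\mathbb E\bar Y_j^2$;*

*(b) $\mathbb E\big|\sum_jY_jY_j^\circ-\mathbb E(w_0w_0^\circ)A_n\int ff^\circ\big|$;*

*(c) $\mathbb E\big|\sum_tf(x_t)w_tw_t^\circ-\mathbb E(w_0w_0^\circ)A_n\int f\big|$.*

*Consequently, for every $w\in\mathcal D$,*
$$\|S(f,w)\|_2^2\le CNh\big(\|w_0\|_2^2+|w|_*^2\omega^\gamma\big). \tag{4.11}$$

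*Proof.* (a) The dates $t<2L$ contribute at most $CL^2\le CNh\,\omega^{1/2}$. For $t\ge2L$, let $\ell(t)=2^i\ell$, where $i$ is the largest integer with $2^{i+1}L\le t$. Put $w_t^\dagger=w_t-w_t^{(\ell(t))}$. Then
$$w_t-w_t^{(\ell)}=\sum_{i\ge1}\big(w_t^{(2^i\ell)}-w_t^{(2^{i-1}\ell)}\big)1\{t\ge2^{i+1}L\}+w_t^\dagger.$$
By (4.6), the $i$th term contributes at most $C\sqrt{Nh}(2^i\ell)^{1/2-\beta}$ to the $L^2$ norm of $S(f,w)$. These bounds sum to $C\sqrt{Nh}\,\ell^{1/2-\beta}$.

Interpolating between $L^2$ and $L^p$ gives $\|w_t^\dagger\|_{p'}\le Ct^{-\beta'}$ for some $p'>2$ and $\beta'>1/2$. By Cauchy–Schwarz, Hölder and (4.4),
$$\mathbb E\Big\{\sum_{t\ge2L}f(x_t)w_t^\dagger\Big\}^2\le\sum_{t\ge2L}\mathbb E\{\bar V(w_t^\dagger)^2\}\le CNh\,\ell^{1-2\beta'}.$$

By (4.6), replacing $w^{(\ell)}$ by $\widetilde w$ costs $CNh/\ell$ in mean square. The dates outside $\bigcup I_j$ satisfy $\sum t^{-d}\le C(L+N/\ell^2)$, so deleting them costs $C(L^2+Nh/\ell+N\ell h^2)$. This proves the first bound. The second follows from (4.5). For the third, (4.4) gives $|\bar Y_j|\le CTJh^{\delta_1}$ and $\sum\mathbb E|\bar Y_j|\le CTNh$.

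(b) Products at distinct dates within a block contribute at most
$$CT^2\sum_s\sum_{s<t\le s+J}\mathbb E1_s1_t\le CT^2Jh^{\delta_1}Nh.$$
By (4.9), the remaining terms differ from $\sum_{t=2L}^n(ff^\circ)(x_t)\widetilde w_t\widetilde w_t^\circ$ by at most $C(L+Nh/\ell^2)$ in $L^1$. By (4.6), replacing $\widetilde w_t\widetilde w_t^\circ$ by its mean costs $CT^2\sqrt{N\ell h}\le CNh\,\omega^{1/4}$. That mean is within $C\ell^{-1/2}$ of $\mathbb Ew_0w_0^\circ$. Now apply (4.10).

(c) Applying (4.9) to $(w^{(\ell(t))}-\widetilde w)^2$ gives
$$\mathbb E\sum_{t\ge2L}1_t(w_t-\widetilde w_t)^2\le CNh/\ell+C\ell^{1-2\beta}.$$
Also $\mathbb E\sum_{t\ge2L}1_t\widetilde w_t^2\le CNh$. By Cauchy–Schwarz we may replace $w_tw_t^\circ$ by $\widetilde w_t\widetilde w_t^\circ$, and then finish as in (b).

Finally, (4.11) follows from (a), (b) and $\|\sum(Y_j-\bar Y_j)\|_2^2\le\sum\mathbb EY_j^2$. $\square$

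**LEMMA 4.4.** *Let $\Delta(h)$ be a random Lipschitz function with $|h\Delta'(h)|\le\Xi(h)$ for almost all $h$.*

*(a) If $\|\Delta(h)\|_2\le C_1$ and $\|\Xi(h)\|_2\le C_2$ on $[a,2a]$, then $\mathbb E\sup_{[a,2a]}|\Delta|^2\le C_1^2+2C_1C_2$.*

*(b) If $\|\Delta(h)\|_2\le C\omega^\gamma$ and $\|\Xi(h)\|_2\le C$ on $[1/N,1]$ for all $n$, then $\mathbb E\sup_{\mathcal H_n}|\Delta|^2\to0$.*

*Proof.* Part (a) follows from $\sup|\Delta|^2\le\int_a^{2a}(|\Delta|^2/\log2+2|\Delta|\Xi)\,dh/h$. Sum (a) over the dyadic intervals that meet $\mathcal H_n$. The bounds form two geometric series, with total $O(\epsilon_n^\gamma)$. $\square$

We apply this lemma to sums built from $f_h(y)=g\{(y-x)/h\}\varsigma(y)$, where $g$ is Lipschitz with compact support and $\varsigma$ is locally bounded. Both $f_h$ and $h\partial_hf_h$ are bounded multiples of members of $\mathcal B(x,h)$. The required bound on $\Xi$ therefore comes from (4.4), (4.10) or (4.11), applied to these two functions. For a norm of such a sum, we also use the triangle inequality.

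Two consequences are needed. First, let $a>0$, $N^{-1/7}\le\bar h\le1/2$, and $|\varsigma|\le\bar\varsigma$ within $2C_0\bar h$ of $x$. Summing part (a) over dyadic intervals and using (4.11), we get for $i=0,1$ and large $n$
$$\mathbb E\sup_{aN^{-1/5}\le h\le\bar h}\Big|\frac1{Nh^3}\sum_tK_i(z_t)\varsigma(x_t)w_t\Big|^2\le Ca^{-5}\bar\varsigma^2\big(\|w_0\|_2^2+|w|_*^2\bar h^\gamma\big). \tag{4.12}$$

Second, part (b), (4.10) and (4.1) give $V_j/(hA_n)\to_P\int K_j$ uniformly on $\mathcal H_n$, for fixed $x$. By (4.2), the same holds uniformly on $\Omega_n\times\mathcal H_n^0$. On either set,
$$\alpha_t=(hA_n)^{-1}\big[\{1+o_P(1)\}K(z_t)+o_P(1)K_1(z_t)\big]. \tag{4.13}$$
Write $S_i(w)=\sum_tK_i(z_t)\sigma(x_t)w_t$. We have $\sum\alpha_t=1$, $\sum\alpha_tz_t=0$ and $\sum\alpha_tz_t^2\to_P\tau$. Taylor's formula therefore gives
$$\widehat m(x,h)-m(x)=\{b(x)+o_P(1)\}h^2+\frac{\{1+o_P(1)\}S_0(u)+o_P(1)S_1(u)}{hA_n}. \tag{4.14}$$
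All these $o_P(1)$ terms are $\mathcal X_n$-measurable. For $h\in\mathcal H_n^0$, (4.14) is uniform over bounded $x$, and over $\Omega_n$ if $m''$ is bounded and uniformly continuous.

For the next two lemmas, fix $x$ with $\sigma(x)>0$ and define
$$G_n^w(c,h)=\frac1{c\,\sigma(x)\sqrt{\kappa hA_n}}\sum_tK\Big(\frac{x_t-x}{ch}\Big)\sigma(x_t)w_t.$$

**LEMMA 4.5.** *Let $h_n\to0$ be constants with $Nh_n\to\infty$, and let $h/h_n-\Psi(A_n/N)\to_P0$ for a positive continuous $\Psi$. Then, in $C(0,\infty)^2$,*
$$\big(G_n^v(\cdot,h),G_n^e(\cdot,h)\big)\to_D\big(\rho G,\sqrt{1-\rho^2}\,\widetilde G\big),$$
*where $\widetilde G$ is an independent copy of $G$.*

*Proof.* It suffices to treat $h=h_n$, jointly with $A_n/N$ and with a limit independent of $\Lambda$. Indeed, $G_n^w(c,ah_n)=\sqrt a\,G_n^w(ac,h_n)$, and $\sqrt a\,G(a\,\cdot)$ has the law of $G$ for each $a>0$.

Since $K$ is Lipschitz, (4.11) bounds the mean square increments of the sums by $CNh|c-c^\circ|^2$ on compact sets. This gives tightness.

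Now take a finite linear combination of the sums, divided by $\sqrt{Nh}$. By Lemma 4.3 it equals $\sum D_j+o_P(1)$, where the $D_j$ are the corresponding combinations of $(Y_j-\bar Y_j)/\sqrt{Nh}$. They satisfy
$$\max_j|D_j|\le C\omega^{1/4},\qquad\sum_jD_j^2=\Sigma A_n/N+o_P(1).$$
Here $\Sigma$ is the variance required by the stated limit, because $\mathbb Ev_0^2=\rho^2$, $\mathbb Ee_0^2=1-\rho^2$ and $\mathbb Ev_0e_0=0$. Fix $M$ and put
$$\Pi=\prod_j\Big(1+\mathrm iD_j1\Big\{\sum_{i<j}D_i^2\le M\Big\}\Big).$$
All its partial products are bounded by $e^{M+1}$ for large $n$. We show that $\Pi-1$ is asymptotically orthogonal to functions of $A_n/N$.

Let $X_n=n^{-d}(x_{\lfloor ni/r\rfloor})_{1\le i\le r}$ for fixed $r$. A linear form $\lambda'X_n$ is an $\mathcal F_{k_0}$-measurable variable plus $\sum_j\Gamma_j$. Each $\Gamma_j$ is a linear combination of $\eta_s$, $t_{j-1}<s\le t_j$, with coefficients $O(n^{-1/2})$. Telescope $\Pi-1$ and integrate out the later blocks in each term. Since $\mathbb E_{t_{j-1}}D_j=0$, we may replace $e^{\mathrm i\Gamma_j}$ by $e^{\mathrm i\Gamma_j}-1$ in the $j$th term. Thus
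$$\big|\mathbb E(\Pi-1)e^{\mathrm i\lambda'X_n}\big|\le C\sum_j\mathbb E|D_j\Gamma_j|\le CTJ(Nh/n)^{1/2}\to0.$$
The second inequality uses $\mathbb E(1_t|\eta_s|)\le Cht^{-d}$, which is Lemma 4.1 with one index removed. The limit uses $TJ\le CN^{1/8}$ and $N\le\sqrt n$. As $X_n$ is tight, $\mathbb E(\Pi-1)F(X_n)\to0$ for every bounded continuous $F$.

Apply (4.7) to $K(y)-(\epsilon n^d)^{-1}K\{y/(\epsilon n^d)\}$ with $\theta=(1-d)/(4d)$, and then pass to a Riemann sum. This gives
$$\limsup_n\Big\|\frac{A_n}N-\frac1{r\epsilon}\sum_{i=1}^rK\Big(\frac{x_{\lfloor ni/r\rfloor}}{\epsilon n^d}\Big)\Big\|_2\le C(\epsilon^\theta+\epsilon^{-2}r^{-d}).$$
Letting $r\to\infty$ and then $\epsilon\to0$ shows that $\mathbb E(\Pi-1)F(A_n/N)\to0$ for bounded Lipschitz $F$.

Take such an $F$ with support in $[0,a]$, and choose $M>\Sigma a+1$. From $e^{\mathrm iy}=(1+\mathrm iy)\exp\{-y^2/2+O(|y|^3)\}$ we obtain
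$$\mathbb E\big[F(A_n/N)e^{\mathrm i\sum D_j}\big]=\mathbb E\big[\Pi F(A_n/N)e^{-\Sigma A_n/(2N)}\big]+o(1)\to\mathbb E\big[F(\Lambda)e^{-\Sigma\Lambda/2}\big].$$
So $(A_n/N,\sum D_j)\to_D(\Lambda,\sqrt{\Sigma\Lambda}\,Z)$, with $Z$ standard normal and independent of $\Lambda$. Dividing by $(A_n/N)^{1/2}$ completes the proof. $\square$

For a function $F$ of $h$, put $[F]_a=\sup\{|F(h)|/h^2:aN^{-1/5}\le h\le N^{-1/7}\}$.

**LEMMA 4.6.** *Under A1–A5, $\widehat b\to_Pb(x)$ and $\widehat s^2\to_P(1-\rho^2)\sigma^2(x)$. There is also an $\mathcal X_n$-measurable function $\widetilde B_n(h)$ such that, for each $a>0$,*
$$\mathbb E\big([\widetilde B_n-B_n]_a^2\mid\mathcal X_n\big)\to_P0,\qquad[\widehat B_n-B_n]_a\to_P0.$$

*Proof.* The transfer function from $\eta$ to $\zeta$ is a nonzero element of the Hardy space $H^2$, so it is nonzero almost everywhere. The two sequences therefore have the same closed linear span, and $\zeta$ generates $\mathcal G$ up to null sets. By uniqueness of Fourier transforms and martingale convergence, the functions listed in Step 2 span a dense subspace of $L^2(\mathcal G)$.

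Form the vector of Step 2 from the true $\zeta_s$. Let $\psi^E$ be its mean and $\psi_t^*$ its centered version. Then $\psi_t-\psi^E=\psi_t^*$ except at $O(q)$ dates at the ends of the sample. By A5 and Lipschitz continuity, the $j$th coordinate of $\psi^*$ has $|\cdot|_*$ norm at most $Cj^{1+\beta}$.

Let $\vartheta_n$ minimize $\mathbb E(u_0-\vartheta'\psi_0^*)^2+|\vartheta|^2/q$, and put $w_t^n=\vartheta_n'\psi_t^*$. The minimizer is unchanged if $v_0$ replaces $u_0$. Comparing with zero and with fixed finite combinations gives
$$|\vartheta_n|^2\le q,\qquad|w^n|_*\le q^C,\qquad\|v_0-w_0^n\|_2\to0.$$
Set $\widetilde B_n=\sigma(x)\sum\alpha_t\vartheta_n'(\psi_t-\psi^E)$. Then
$$B_n-\widetilde B_n=\sum\alpha_t\{\sigma(x_t)-\sigma(x)\}v_t+\sigma(x)\sum\alpha_t(v_t-w_t^n)+O\big(q^C\max_t|\alpha_t|\big).$$
The claim for $\widetilde B_n$ follows from (4.13) and from (4.12) with $\bar h=N^{-1/7}$.

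By (4.1), with probability arbitrarily near one, $h_p$ takes one of a bounded number of nonrandom values of order $N^{-1/7}$. We may therefore treat it as nonrandom. Then (4.14) and (4.11) give $\widehat b\to_Pb(x)$.

Let $\sigma_n=\int K(z)\sigma(x+h_pz)dz$, which tends to $\sigma(x)$. Apply Lemma 4.3(c), (4.10) and (4.11) entry by entry. There are $O(q^2)$ entries and $q\le\log n$, so
$$\sum\pi_t\psi_t^*\psi_t^{*\prime}=\mathbb E\psi_0^*\psi_0^{*\prime}+O_P(n^{-\gamma}),\qquad\sum\pi_t\psi_t^*\sigma(x_t)u_t=\sigma_n\mathbb E\psi_0^*u_0+O_P(n^{-\gamma}),$$
$$\sum\pi_t\sigma^2(x_t)u_t^2\to_P\sigma^2(x),\qquad|\bar\psi-\psi^E|=O_P(q^CN^{-3/7}).$$
The end dates change these averages by $O_P(q^CN^{-6/7})$. Also $y_t-\bar y=\sigma(x_t)u_t+O_P(N^{-1/7})$, uniformly over dates with $\pi_t>0$. The sample and population ridge matrices have inverses of norm at most $q$. Hence
$$\widehat\vartheta=\sigma_n\vartheta_n+O_P(n^{-\gamma}),\qquad\widehat s^2=\sigma^2(x)\mathbb E(u_0-w_0^n)^2+o_P(1)\to_P(1-\rho^2)\sigma^2(x).$$

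Finally,
$$\widehat B_n-\frac{\sigma_n}{\sigma(x)}\widetilde B_n=(\widehat\vartheta-\sigma_n\vartheta_n)'\sum\alpha_t(\psi_t-\psi^E)-\widehat\vartheta'(\bar\psi-\psi^E).$$
By (4.12), the right side has $[\cdot]_a$ norm $O_P(q^Cn^{-\gamma}+q^CN^{2/5-3/7})=o_P(1)$. Since $[B_n]_a=O_P(1)$, the proof is complete. $\square$

### 4.1 Proof of Theorem 2.1

*(i)* Since $\mathcal X_n\subset\mathcal G$ and $\mathbb E(e_t\mid\mathcal G)=0$,
$$R_n=\mathbb E\Big[\Big\{\sum\alpha_tm(x_t)-m(x)+B_n\Big\}^2\Big|\mathcal X_n\Big]+\mathbb E\Big[\Big\{\sum\alpha_t\sigma(x_t)e_t\Big\}^2\Big|\mathcal X_n\Big]. \tag{4.15}$$
The first term has the stated form, by the bias expansion in (4.14).

For the second, let $f_{x,h}(y)=K_i\{(y-x)/h\}\sigma(y)$, with $i=0$ or $1$. The blocks built from $e$ satisfy $\mathbb E[(\sum Y_j)^2\mid\mathcal X_n]=\mathbb E[\sum Y_j^2\mid\mathcal X_n]$. Lemma 4.3(a),(b) and the inequality $(\sqrt a-\sqrt{a'})^2\le|a-a'|$ show that
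$$\Delta(h)=(Nh)^{-1/2}\Big\{\mathbb E[S_i^2(e)\mid\mathcal X_n]^{1/2}-\Big(A_n\int f_{x,h}^2\Big)^{1/2}\Big\} \tag{4.16}$$
has $\|\Delta(h)\|_2\le C\omega^\gamma$. By Lemma 4.4, $\sup_{\mathcal H_n}|\Delta|\to_P0$. Since $h^{-1}\int f_{x,h}^2\to\sigma^2(x)\int K_i^2$ uniformly, (4.13) gives (2.5). Here the factor $\mathbb Ee_0^2=1-\rho^2$ is restored at the last step: (4.16) is written for $e$ rescaled to unit variance, and the term vanishes if $\rho=1$.

*(ii)* Condition first on $\mathcal G$ in the second term of (4.15). Its diagonal part is $(1-\rho^2)\sum\alpha_t^2\sigma^2(x_t)$, which has the required expansion by (4.2) and (4.13). The rest is bounded by
$$O_P(1)(Nh)^{-2}\sum_{k\ge1}\varrho_k\bar V_k,\qquad\bar V_k=\sum_{t=k+1}^n1_{t-k}1_t.$$
By (4.2), $\bar V_k\le\bar V=O_P(Nh)$ uniformly. The bound is therefore $o_P(h^4)$ for $h\ge N^{-1/8}$.

For smaller $h$ it suffices to show that $\bar V_k=o_P(Nh)$ uniformly, for each fixed $k$. Kac's inequality and (4.4) give
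$$\|\bar V_k\|_r\le C_{k,r}(1+Nh^{1+\delta_1})\le C_{k,r}Nh\,n^{-\gamma},$$
with $\gamma$ independent of $r$. Every window lies in one of $O(n^2)$ nonrandom intervals of comparable length. Markov's inequality with large $r$ and a union bound complete the argument.

*(iii)* Let $\|\cdot\|_W$ and $\langle\cdot,\cdot\rangle_W$ refer to $L^2(W(x)dx)$, and put $\mathcal I_i(h)=\iint f_{x,h}^2(y)W(x)\,dy\,dx$. We first prove
$$\mathbb E\big|\,\|S_i(u)\|_W^2-A_n\mathcal I_i(h)\big|\le CNh\,\omega^\gamma. \tag{4.17}$$
For the blocks built from $u$, write $D_j(x)=Y_j-\bar Y_j$ and $M_j=\sum_{k\le j}D_k$. By Lemma 4.3(a) and (4.11), we may replace $S_i(u)$ by $\sum D_j$. Now
$$\Big\|\sum_jD_j\Big\|_W^2=\sum_j\|D_j\|_W^2+2\sum_j\langle M_{j-1},D_j\rangle_W.$$
By Lemma 4.3(a),(b), the first sum is within $CNh\,\omega^\gamma$ of $A_n\mathcal I_i(h)$ in $L^1$.

The second sum is a martingale. Cauchy–Schwarz in $t$ and in $x$ bounds its second moment by
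$$\sum_j\mathbb E\langle M_{j-1},Y_j\rangle_W^2\le CT^2Jh\int\mathbb E\big[\bar V\max_jM_j^2(x)\big]W(x)dx.$$
We have $Y_j^2\le CT^2J\sum_{t\in I_j}1_t$ and $\bar Y_j^2\le\mathbb E_{t_{j-1}}Y_j^2$. We use the Burkholder–Davis–Gundy inequality, and the bound $\|\sum\mathbb E_{t_{j-1}}X_j\|_2\le C\|\sum X_j\|_2$ for $X_j\ge0$ (Burkholder, 1973). They give
$$\big\|\max_jM_j^2(x)\big\|_2\le CT^2J\|\bar V\|_2.$$
The second moment is thus at most $CT^4J^2h(Nh)^2\le C\omega^{1/2}(Nh)^2$, which proves (4.17).

Next, $\langle b,S_0(u)\rangle_W=S(f,u)$, where $f/h$ is a bounded multiple of a member of $\mathcal B(0,1)$. By (4.11), its $L^2$ norm is at most $Ch\sqrt N$.

Let $\bar\Delta_n$ be the supremum over $\mathcal H_n$ of
$$(Nh)^{-1/2}\Big[|\langle b,S_0(u)\rangle_W|+\sum_{i=0,1}\big|\,\|S_i(u)\|_W-\{A_n\mathcal I_i(h)\}^{1/2}\big|\Big].$$
Lemma 4.4 gives $\mathbb E\bar\Delta_n^2\to0$. Square and integrate (4.14). The loss differs from the two leading terms in (2.6) by at most
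$$\{h^4+(Nh)^{-1}\}\{o_P(1)+O_P(1)(\bar\Delta_n+\bar\Delta_n^2)\},$$
where the $o_P$ and $O_P$ factors are $\mathcal X_n$-measurable and do not depend on $h$. This proves the claim for the loss. Conditioning on $\mathcal X_n$ proves it for the risk. $\square$

### 4.2 Proof of Theorem 2.2

For admissible $h$, choose $\epsilon_n$ so that $P(h\in\mathcal H_n)\to1$. The bias remainder in (4.14) is $o_P\{(Nh)^{-1/2}\}$ if $Nh^5=O_P(1)$. If $m''$ is Lipschitz near $x$, that remainder is
$$O_P(h^3)+O_P(h^2)(|V_1|+|V_2-\tau V_0|)/(Nh).$$
For $g=K_1$ and $g=K_2-\tau K$, both $g(z)$ and $zg'(z)$ integrate to zero. So (4.10) and Lemma 4.4 give $\sup_{\mathcal H_n}h^2(Nh)^{-1/2}|\sum g(z_t)|\to_P0$. In both admissible cases, therefore,
$$U_n(h)=\{1+o_P(1)\}G_n^u(1,h)+o_P(1)\{1+|S_1(u)|/\sqrt{Nh}\}. \tag{4.18}$$

*(i)* The ratio $h/h_n$ is tight in $(0,\infty)$, so $S_1(u)=O_P(\sqrt{Nh})$ by Lemma 4.4(a). Lemma 4.5 gives $G_n^u(1,h)\to_D\mathcal N(0,1)$.

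*(ii)* Here $u=e$, and (4.16) gives $S_1(u)=O_P(\sqrt{Nh})$. For fixed $\lambda$ and nonrandom $h$, take $i=0$ and put
$$\Delta(h)=\mathbb E\big[e^{\mathrm i\lambda S_0(u)/\sqrt{Nh}}\mid\mathcal X_n\big]-\exp\Big\{-\frac{\lambda^2A_n}{2Nh}\int f_{x,h}^2\Big\}.$$
Given $\mathcal G$, the variables $Y_j/\sqrt{Nh}$ are independent, centered and bounded by $C\omega^{1/4}$. Let $\Sigma_n$ be the sum of their conditional variances. The conditional characteristic function of their sum is within $C_\lambda\omega^{1/4}\Sigma_n$ of $e^{-\lambda^2\Sigma_n/2}$. Lemma 4.3(a),(b) then gives $\mathbb E|\Delta(h)|\le C_\lambda\omega^\gamma$.

As $|\Delta|\le2$, Lemma 4.4 gives $\sup_{\mathcal H_n}|\Delta|\to_P0$. We may now substitute an $\mathcal X_n$-measurable $h$. It follows that $(A_n/N,S_0(u)/\sqrt{Nh})\to_D(\Lambda,\sigma(x)\sqrt{\kappa\Lambda}\,Z)$, with $Z$ independent of $\Lambda$. The claim follows from (4.18).

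*(iii)* The variables $G_i=2^{-i/2}G(2^{-i})$, $i\ge0$, form a stationary standard Gaussian sequence. Its correlation at lag $k$ is $O(2^{-k/2})$, so it is ergodic. Hence
$$\sup_iG_i=\infty,\qquad\inf_iG_i=-\infty\qquad\text{a.s.} \tag{4.19}$$
Fix $r$. Among $2^{-i}N^{-1/5}$, $0\le i\le r$, choose the $h$ that maximizes $\sqrt h\,\widetilde B_n(h)$. This choice is $\mathcal X_n$-measurable. The $G_i$ are a.s. distinct, so Lemmas 4.5 and 4.6 and (4.18) give
$$U_n(h)\to_D\rho\max_{i\le r}G_i+\sqrt{1-\rho^2}\,Z.$$
By (4.19), the limit tends to infinity in probability as $r\to\infty$. Take $r=r_n\to\infty$ slowly enough, with $2^{r_n}\le N^{1/20}$. $\square$

### 4.3 Proof of Theorem 2.3

Changing the signs of $y$, $m$ and $u$ if necessary, assume $b(x)>0$. Put $Q_n(c)=R_n(x,ch_0)/r_n$.

*Convergence of the criterion.* By Lemma 4.6, we may replace $B_n$ by $\widetilde B_n$ in (2.5), locally uniformly in $c$. The conditional expectation then disappears, and we may replace $\widetilde B_n$ by $B_n$ again. By (2.3), (4.12) and (4.13),
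$$Q_n(c)=\{c^2/2+G_n^v(c,h_0)\}^2+(1-\rho^2)/c+o_P(1), \tag{4.20}$$
locally uniformly. Lemma 4.5 gives $Q_n\to_DQ$. The variable $Q(1)$ equals $5/4$ a.s. exactly when $\rho=0$. This proves (i).

*Existence and uniqueness of $c_*$.* Let $\rho<1$. By scaling, $\mathbb E\sup_{2^i\le c\le2^{i+1}}G^2(c)=C2^{-i}$, so $G(c)\to0$ a.s. as $c\to\infty$. Thus $Q$ tends to infinity at both ends of $(0,\infty)$ and has a minimizer. For $\rho=0$ the unique minimizer is $1$.

For $\rho>0$ we use a Gaussian shift, in the spirit of Kim and Pollard (1990). Fix an integer $M\ge2$, and let $[-a,a]$ contain the support of $K(\cdot/c)$ for all $c\le M$. Put $Z_0=\{\mathbb B(a)-\mathbb B(-a)\}/(2a\sqrt\kappa)$. Since $\int K=1$, we have $\operatorname{cov}\{G(c),Z_0\}=\operatorname{var}Z_0$ for $c\le M$. Hence $F(c)=c^2/2+\rho\{G(c)-Z_0\}$ is independent of $Z_0$ on this range, and
$$Q(c)=\rho^2Z_0^2+2\rho Z_0F(c)+F^2(c)+(1-\rho^2)/c.$$

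Given $F$, the function
$$z\mapsto\min_{1/M\le c\le M}\{2\rho zF(c)+F^2(c)+(1-\rho^2)/c\}$$
is concave, so it is a.s. differentiable at $Z_0$. Its derivative there equals $2\rho F(c)$ for every minimizing $c$. All minimizers therefore share the same $F(c)$, hence the same $(1-\rho^2)/c$, and so they coincide. Letting $M\to\infty$ proves uniqueness.

*Convergence of the minimizer.* By (2.5), with probability tending to one,
$$Q_n(c)\ge(1-\rho^2)/(2c)\qquad\text{for all }c\le1\text{ with }ch_0\in\mathcal H_n.$$
By (4.15) and Minkowski's inequality,
$$R_n^{1/2}\ge\{b(x)+o_P(1)\}h^2-\mathbb E(B_n^2\mid\mathcal X_n)^{1/2}.$$
Apply (4.12) with $\bar h=\epsilon_n$, together with (4.1). With probability tending to one as $n\to\infty$ and then $M\to\infty$, we get $Q_n(c)\ge c^4/16$ for all $c\ge M$ with $ch_0\in\mathcal H_n$.

Since $Q_n(1)=O_P(1)$, the ratio $h_*/h_0$ is tight in $(0,\infty)$. In any subsequential limit taken jointly with $(G_n^v,G_n^e)$, it minimizes $Q$ and so equals $c_*$. This proves (ii).

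*The gain.* Let $0<\rho<1$. As $K$ is Lipschitz, $G$ has a mean square derivative $G'(1)$. Its difference quotients converge a.s. along a nonrandom sequence on each side of $1$. On the event $c_*=1$ we therefore have, a.s.,
$$2\{F(1)+\rho Z_0\}\{1+\rho G'(1)\}=1-\rho^2.$$
The variable $G'(1)$ is determined by $F$, and the right side is nonzero. Given $F$, at most one value of $Z_0$ solves this equation. Thus $c_*\ne1$ a.s., and uniqueness gives $Q(c_*)<Q(1)$ a.s. Also $\mathbb EQ(1)=5/4$.

By (4.19), there are a.s. $c_1<c_2$ such that $c^2/2+G(c)$ is negative at $c_1$ and positive at $c_2$. For $\rho$ near one, $c^2/2+\rho G(c)$ then has a zero in $[c_1,c_2]$. Hence $Q(c_*)\le(1-\rho^2)/c_1\to0$. Since $Q(c_*)\le\{1/2+|G(1)|\}^2+1$, dominated convergence proves (iii). $\square$

### 4.4 Proof of Theorem 2.4

Again take $b(x)>0$. By Lemma 4.6, $\widehat R_n(ch_0)/r_n$ has the expansion (4.20). The two lower bounds that gave tightness also hold for $\widehat R_n$ on its search interval. The bound for small $c$ follows from the consistency of $\widehat s^2$. The bound for large $c$ follows from (4.12), $\widehat b\to_Pb(x)$ and $[\widehat B_n-B_n]_a\to_P0$.

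Write $\widehat c=\widehat h/h_0$. As before, $(\widehat c,h_*/h_0)\to_D(c_*,c_*)$, jointly with the convergence in Lemma 4.5. Since $Q$ is continuous and $Q(c_*)>0$, both ratio statements follow.

By (4.14),
$$r_n^{-1/2}\{\widehat m(x,\widehat h)-m(x)\}=\widehat c^{\,2}/2+G_n^v(\widehat c,h_0)+G_n^e(\widehat c,h_0)+o_P(1).$$
The variable $c_*$ is a function of $G$. So $Z=\sqrt{c_*}\,\widetilde G(c_*)$ is standard normal and independent of $G$. This proves (2.9). Given $G$, the limit has second moment $Q(c_*)$. Taking $c=1$ gives the corresponding statement at $h_0$.

Subtracting $\widehat b\widehat h^2+\widehat B_n(\widehat h)$ removes the first two terms in the last display, up to $o_P(1)$. The left side of (2.10) therefore equals
$$\{\widehat c/(1-\rho^2)\}^{1/2}G_n^e(\widehat c,h_0)+o_P(1),$$
which converges in distribution to $Z$. $\square$
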